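\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Projections of determinantal point processes:\\ undecidability and universality}
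\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a determinantal point process on $[0,1]^d$ and let $\XX_I$ be obtained by keeping the coordinates in $I$. The law of $\XX_I$ is known when the kernel is separable. We ask what $\XX_I$ can be for a general kernel. If the kernel is Hermitian, $\XX_I$ is always repulsive, but its possible pair correlation functions have no effective description. No algorithm can decide, given a trigonometric polynomial $h$ with rational coefficients, whether $1-h/N$ is for some $N$ the pair correlation function of a projected $N$-point determinantal process. This already holds for $d=2$, polynomial kernels, constant intensity and stationary projections. It follows that the variance inequalities satisfied by determinantal processes cannot be enumerated, and we also show that the optimal Monte-Carlo variance in a two-factor design problem is not computable. For kernels that are diagonal in the Fourier basis, optimizing the pair correlation remains computable. If the kernel need not be Hermitian, all constraints disappear: for every design with almost everywhere continuous Janossy densities, there is a determinantal process with exactly the same projections onto all proper subsets of coordinates.
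\end{abstract}

\section*{Introduction}

A design for a computer experiment is a finite subset of $[0,1]^d$, with one coordinate per factor. Some factors usually turn out to have no effect, so a design is judged by its coordinate projections as much as by itself \cite{Santner}. Mazoyer, Coeurjolly and Amblard \cite{MCA} proposed to draw the design from a determinantal point process (DPP). They assumed that the kernel is the product of a kernel in the retained coordinates and a kernel in the discarded ones. The projection $\XX_I$ is then a superposition of independent DPPs, and its pair correlation function satisfies $1-g_{\XX_I}=\kappa(1-g_{\YY})$, where $\YY$ is a DPP and $\kappa\le1$ is explicit. They also observed that the computation does not simplify for a general kernel. Their later work on Monte-Carlo integration \cite{CMA} keeps the product structure.

This leaves open the question that comes before any choice of kernel: which processes, or at least which pair correlation functions, can be obtained by projecting a DPP? For a stationary kernel and no projection, the admissible models are described by a condition on the Fourier transform \cite{LMR}, and this description allows one to find the most repulsive of them \cite{BL}. One would like a similar description for projections. For general point processes, questions of this kind are known as realizability problems \cite{KLS}.

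Suppose first that the kernel is Hermitian. Then $g_{\XX_I}\le1$ without any separability assumption. Projection typically makes $1-g_{\XX_I}$ small, so what matters is its shape, which we call the repulsion profile. A profile is non-negative and positive definite. Our main result, Theorem~\ref{thm:main}, is that no effective list of further conditions can complete these two. It is undecidable whether a rational trigonometric polynomial is a profile, and the obstruction is present in very regular models on the unit square. The number of points needed to realize a profile exceeds every computable bound. The linear variance inequalities valid for all DPPs cannot be enumerated, even on an interval. This last statement is comparable to the theorem of Hatami and Norin on inequalities between graph densities \cite{HN}.

Kernels that are not Hermitian \cite{Poinas} behave in the opposite way. Theorem~\ref{thm:universal} shows that the proper projections of such a DPP can be those of essentially any design, for instance a Latin hypercube sample, a scrambled net or a Strauss hard-core process.

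The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, which we use as a black box. The link is that the pair correlations of a projection are traces of products of two positive operators. Matrices of such traces are called completely positive semidefinite, and their relation to quantum games is known \cite{LP,SV}. That relation does not suffice here, because the pair correlation function of a stationary process only gives access to averages over translations. The main step of the proof is therefore to convert an arbitrary game into one that is invariant under a cyclic group acting transitively on all pairs (question, answer). This is Proposition~\ref{prop:cyclic}. The mechanism differs from the tiling arguments used for translation-invariant marginal problems \cite{WN}, where a negative answer always has a finite certificate. To our knowledge the results on DPPs below are new.

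Section~\ref{sec:back} fixes the notation and Section~\ref{sec:main} states the main results. Section~\ref{sec:ex} discusses Fourier kernels and classical designs. Section~\ref{sec:mc} deals with Monte-Carlo integration. The longer proofs are given in the appendices.

\section{Background and notation}\label{sec:back}

\subsection{Spatial point processes}

Let $B=[0,1]^d$ and $\overline d=\{1,\dots,d\}$. For a point process $\XX$ on $B$, we write $\rho^{(k)}_\XX$ for the intensity function of order $k$ and $\rho_\XX=\rho_\XX^{(1)}$. The pair correlation function (pcf) is $g_\XX(x,y)=\rho^{(2)}_\XX(x,y)/(\rho_\XX(x)\rho_\XX(y))$. For a non-empty $I\subseteq\overline d$, the process $\XX_I$ consists of the points $x_I=(x_i)_{i\in I}$, $x\in\XX$. Its intensity functions are obtained by integrating those of $\XX$ over the discarded coordinates \cite{MCA}. We write $\XX_1$ for $\XX_{\{1\}}$.

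We identify $[0,1)$ with the circle $\TT=\RR/\ZZ$ and put $\hat h(k)=\int_\TT h(t)\e{-2\ii\pi kt}\de t$. The Fej\'er kernel $F_L$ is defined by $\hat F_L(k)=(1-|k|/L)_+$.

\subsection{Determinantal point processes}

The process $\XX$ is a DPP with kernel $K$ if
\[
\rho^{(k)}_\XX\big(x^{(1)},\dots,x^{(k)}\big)=\det\big[K(x^{(a)},x^{(b)})\big]_{a,b=1}^k,\qquad k\ge1 .
\]
We call it a \emph{Hermitian DPP} if $K$ is the kernel of a non-zero trace class operator on $L^2(B)$, also denoted by $K$, with $0\le K\le1$. Every such operator defines a DPP \cite{HKPV}. Continuity of the kernel is not required. If $K$ is an orthogonal projection of rank $N$, then $\XX$ has exactly $N$ points and we call it an \emph{$N$-point DPP}. For a Hermitian DPP and a bounded function $f$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_{x\in\XX}f(x)\Big)=\tr(|f|^2K)-\tr(fK\bar fK),
\end{equation}
where $f$ acts by multiplication. We write $\|\cdot\|_p$ for Schatten norms, and $\tau$ for the trace of a matrix divided by its size.

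\section{Projections of a DPP with a general kernel}\label{sec:main}

\subsection{The repulsion profile}

For every Hermitian DPP, integration over the discarded coordinates gives
\begin{equation}\label{eq:pcf}
\rho_{\XX_I}(x)\rho_{\XX_I}(y)\big(1-g_{\XX_I}(x,y)\big)=\iint\big|K\big((x,u),(y,v)\big)\big|^2\de u\,\de v .
\end{equation}
Thus $g_{\XX_I}\le1$, whether or not $K$ is separable. From now on we retain the first coordinate. The \emph{repulsion profile} of $\XX$ is the probability density $h_\XX$ on $\TT$ defined by
\begin{equation}\label{eq:profile}
\int_\TT w\,h_\XX=\frac1{\tr (K^2)}\iint_{B\times B}w(x_1-y_1)\,|K(x,y)|^2\de x\,\de y,\qquad w\in C(\TT).
\end{equation}
By \eqref{eq:pcf}, it depends only on the law of $\XX_1$. If $\XX_1$ is stationary on $\TT$, then $h_\XX=(1-g_{\XX_1})/\int(1-g_{\XX_1})$. For an $N$-point DPP with constant intensity, \eqref{eq:var} gives
\begin{equation}\label{eq:S}
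S_\XX(k):=\frac1N\Var\Big(\sum_{x\in\XX}\e{2\ii\pi kx_1}\Big)=1-\hat h_\XX(k).
\end{equation}
So the profile also records how much the variance is reduced at each frequency, compared with independent sampling.

A profile is even and non-negative. Its Fourier coefficients are non-negative too, since $\hat h_\XX(k)$ is proportional to $\|K^{1/2}\e{2\ii\pi kx_1}K^{1/2}\|_2^2$. Accordingly, we call \emph{admissible polynomial} a non-negative function
\[
h(t)=1+2\sum_{k=1}^na_k\cos(2\pi kt)
\]
whose coefficients $a_k$ are rational and non-negative. Admissibility can be checked by an algorithm, and it implies $a_k\le1$.

We compare a narrow class of profiles with a wide one. A \emph{trigonometric design} is an $N$-point DPP on $[0,1]^2$ with constant intensity, whose kernel is a trigonometric polynomial that depends on $x_1,y_1$ only through $x_1-y_1$. For such a design, $\XX_1$ is stationary on $\TT$ and $g_{\XX_1}(x,y)=1-h_\XX(x-y)/N$. We define:
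\begin{itemize}
\item $\cT$, the set of profiles of trigonometric designs, with any number of points;
\item $\cW$, the weak closure, among probability measures on $\TT$, of the set of profiles of all Hermitian DPPs on $[0,1]^d$, $d\ge1$.
\end{itemize}
Clearly $\cT\subset\cW$. The narrow class has a concrete parametrization, proved in Appendix~\ref{app:gram}.

\begin{lemma}\label{lem:gram}
The profiles of the trigonometric designs with $N$ points are exactly the functions
\begin{equation}\label{eq:gram}
h(t)=\frac1N\sum_{a,b=1}^N|T_{ab}|^2\,\e{2\ii\pi(j_a-j_b)t},
\end{equation}
where $j_1,\dots,j_N$ are integers and $T$ is a positive semidefinite matrix such that $T_{ab}=\delta_{ab}$ whenever $j_a=j_b$.
\end{lemma}

\subsection{Hermitian kernels}

\begin{theorem}\label{thm:main}
There is no algorithm which, given an admissible polynomial $h$, stops whenever $h\notin\cW$ and does not stop when $h\in\cT$. In particular, for every set $\mathcal C$ with $\cT\subset\mathcal C\subset\cW$, it is undecidable whether an admissible polynomial belongs to $\mathcal C$.
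\end{theorem}

The first statement excludes more than a decision procedure. Take any computable sequence of tests that every projected DPP passes, for example a hierarchy of semidefinite programs. Then some admissible polynomial passes all the tests and yet is not even a limit of profiles. Since the theorem covers every class between $\cT$ and $\cW$, it does not help to allow a random number of points, a varying intensity or more discarded coordinates.

Theorem~\ref{thm:main} is deduced from a result on optimization. For a set $\mathcal C$ of profiles and an even function $w\in C(\TT)$, let
\[
e_{\mathcal C}(w)=\inf_{h\in\mathcal C}\int_\TT w\,h .
\]
Criteria of this form include weighted integrals of Ripley's function and expected pair energies. Indeed, for an $N$-point DPP with constant intensity,
\[
\EE\sum_{x\ne y\in\XX}w(x_1-y_1)=N^2\int_\TT w-N\int_\TT w\,h_\XX .
\]

\begin{theorem}\label{thm:opt}
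There is an algorithm that associates with every Turing machine an even, continuous, piecewise linear function $w$ on $\TT$, with rational nodes and values, such that:
\begin{enumerate}
\item[(i)] if the machine halts, then $e_\cT(w)=e_\cW(w)=0$;
\item[(ii)] if it does not halt, then $e_\cT(w)\ge e_\cW(w)>0$.
\end{enumerate}
Hence neither $e_\cT(w)$ nor $e_\cW(w)$ can be computed to a prescribed accuracy.
\end{theorem}

The last sentence holds because otherwise one could enumerate the machines that do not halt. The next statement concerns the size of the designs, and DPPs that are not projected at all.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For an admissible $h\in\cT$, let $N(h)$ be the least number of points of a trigonometric design with profile $h$. No computable function of $h$ bounds $N(h)$ from above.
\item[(ii)] The set of inequalities $\sum_{k=1}^nc_kS_\XX(k)\ge c_0$, with rational $c_0,\dots,c_n$, that hold for every $N$ and every $N$-point DPP on $[0,1]$ with constant intensity is not recursively enumerable. In particular it is not decidable.
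\end{enumerate}
\end{corollary}

These three results are proved in Appendices~\ref{app:game} and~\ref{app:main}. It is essential that $N$ is not prescribed. For a fixed $N$, Lemma~\ref{lem:gram} gives a decision procedure, as the proof of Corollary~\ref{cor} shows.

\subsection{Non-Hermitian kernels}

Recall that the Janossy densities of a finite point process are the densities of its law on the configurations with $n$ points, $n\ge0$.

\begin{theorem}\label{thm:universal}
Let $d\ge2$ and $\varepsilon>0$. Let $\YY$ be a finite point process on $B$ whose Janossy densities are continuous almost everywhere. There is a DPP $\XX$ on $B$, with a real kernel, such that:
\begin{enumerate}
\item[(i)] $\XX_I$ has the same law as $\YY_I$ for every non-empty $I\subsetneq\overline d$;
\item[(ii)] $\XX$ and $\YY$ can be coupled so that their points are matched one to one within distance $\varepsilon$ in the sup norm.
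\end{enumerate}
If $\YY$ has a bounded number of points and its Janossy densities are constant on products of cells of a regular grid, the kernel can be chosen bounded and of finite rank, with $\rho_\XX=\rho_\YY$.
\end{theorem}

By attaching independent uniform marks, we see that every such process on $[0,1]^d$, $d\ge1$, is exactly the projection of a DPP on $[0,1]^{d+1}$. The proof is in Appendix~\ref{app:universal}. It stores the whole configuration in the fine digits of $x_1+\dots+x_d$, which no proper projection can see. The resulting kernel is discontinuous and usually has a very large rank.

\section{Examples}\label{sec:ex}

\subsection{Fourier kernels}

The examples of \cite{MCA,CMA} are built on the Fourier basis. Let $\cF$ be the set of profiles of the kernels
\[
K(x,y)=\sum_{j\in\ZZ^d}\lambda_j\e{2\ii\pi\langle j,x-y\rangle},\qquad 0\le\lambda_j\le1,\quad 0<\sum_j\lambda_j<\infty,\quad d\ge1,
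\]
separable or not. With $e_1=(1,0,\dots,0)$, the profile of such a kernel is given by $\hat h(k)=\sum_j\lambda_j\lambda_{j+ke_1}/\sum_j\lambda_j^2$. For this class the optimization problem can be solved.

\begin{proposition}\label{prop:fourier}
Let $w\in C(\TT)$ be even, and let $m_L$ be the minimum of $\sum_{j,l=1}^L\hat w(j-l)\lambda_j\lambda_l$ over the unit vectors $\lambda\in\RR^L$ with non-negative entries. Then
\[
m_L-\|F_L*w-w\|_\infty\le e_\cF(w)\le m_L .
\]
In particular, $e_\cF(w)$ is computable for the functions $w$ of Theorem~\ref{thm:opt}.
\end{proposition}

\begin{proof}
The upper bound is given by the kernels on $[0,1]$ with frequencies in $\{1,\dots,L\}$. For the lower bound, apply the definition of $m_L$ to the restriction of $\lambda$ to each segment $\{j+e_1,\dots,j+Le_1\}$, and sum over $j\in\ZZ^d$. This gives $\sum_k(1-|k|/L)_+\hat w(k)\hat h(k)\ge m_L$, that is $\int(F_L*w)h\ge m_L$.
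\end{proof}

\subsection{A profile that Fourier kernels cannot approach}

Proposition~\ref{prop:fourier} and Theorem~\ref{thm:opt} together show that Fourier kernels miss some profiles. Here is a small example, modelled on the known matrices that are completely positive semidefinite but not completely positive \cite{FGPRT,LP}. With $z=\e{2\ii\pi t}$, let
\[
w(t)=|1-2z+2z^2-z^3|^2+\cos(6\pi t).
\]
In Lemma~\ref{lem:gram}, take $j_a=a$ and $T_{ab}=(1+\e{\ii\pi(a-b)/3})/2$. The profile is $F_N*H$, where $H=\frac12\delta_0+\frac14\delta_{1/6}+\frac14\delta_{-1/6}$. Since $\int w\,\de H=0$, we get $e_\cT(w)\le0$.

For a Fourier kernel, with indices shifted along $e_1$,
\[
\Big(\sum_j\lambda_j^2\Big)\int w\,h=\sum_j\Big[(\lambda_j-2\lambda_{j+1}+2\lambda_{j+2}-\lambda_{j+3})^2+\lambda_j\lambda_{j+3}\Big].
\]
Three consecutive brackets involve six consecutive values $\lambda_j\ge0$. If these brackets vanish, the six values have the form $\alpha+\beta\cos(\pi j/3+\varphi)$ and at least three of them are zero, so all six are zero. By compactness, the sum of the three brackets is at least a positive constant times the sum of the six squares. Hence $e_\cF(w)>0$.

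\subsection{Classical designs}

A Latin hypercube sample \cite{McKay} and a scrambled $(0,m,d)$-net \cite{Owen} both satisfy the last assumption of Theorem~\ref{thm:universal}. So there are DPPs with constant intensity whose proper projections are all exactly Latin hypercube samples, or all exactly those of a scrambled net. The first part of the theorem applies to Strauss hard-core processes.

No Hermitian kernel does this for Latin hypercubes with $N\ge2$ points when $d\ge3$. In a two-dimensional projection, the pcf of a Latin hypercube sample equals $N/(N-1)$ for two points in different rows and columns, which contradicts \eqref{eq:pcf}.

\section{Application to Monte-Carlo integration}\label{sec:mc}

An $N$-point DPP with constant intensity yields the unbiased estimator $\hat\mu_\XX(f)=N^{-1}\sum_{x\in\XX}f(x)$ of $\int_Bf$. Its variance is often much smaller than under independent sampling \cite{BH,CMA}. It is natural to ask for the best DPP for a given list of integrands.

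We consider an experiment with two factors. The first is environmental, so that $\XX_1$ is required to consist of $N$ independent uniform points. The second is chosen by the experimenter. Given step functions $f_1,\dots,f_r$ on $[0,1]^2$, not all constant, define
\[
v(f_1,\dots,f_r)=\inf_{N,\XX}\ \frac{N\sum_j\Var\hat\mu_\XX(f_j)}{\sum_j\Var f_j(U)},
\]
where $U$ is uniform on $[0,1]^2$ and $\XX$ ranges over the $N$-point DPPs with constant intensity that meet this requirement. Independent sampling gives the ratio $1$.

\begin{theorem}\label{thm:mc}
There is an algorithm that associates with every Turing machine an integer $q$ and functions $f_1,\dots,f_r$, with values in $\{-1,0,1\}$ and constant on the cells of a regular rectangular grid, such that $v(f_1,\dots,f_r)=1-1/q$ if the machine halts and $v(f_1,\dots,f_r)>1-1/q$ otherwise. Hence $v$ cannot be computed to a prescribed accuracy.
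\end{theorem}

The proof is in Appendix~\ref{app:mc}. Each integrand is the difference of the indicators of two cells.

\section*{Conclusion}

Three classes of kernels give three different answers to the question of what a projected DPP can be. For Fourier kernels, linear criteria in the pcf can be optimized to any accuracy. For Hermitian kernels, projections are always repulsive, but their pcfs cannot be characterized effectively, nor can such criteria be optimized. For arbitrary kernels, the proper projections can be those of any design with almost everywhere continuous Janossy densities. Some structural assumption on the kernel, such as those of \cite{MCA}, is thus needed for any effective theory in which the number of points is free.

The undecidability results are worst-case statements, and the polynomials in the proof have a very large degree. We do not know whether Theorem~\ref{thm:main} holds in a fixed degree, or for profiles that decrease with the distance.

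\begin{thebibliography}{99}\small

\bibitem{BH} R. Bardenet and A. Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BL} C. A. N. Biscio and F. Lavancier. Quantifying repulsiveness of determinantal point processes. \emph{Bernoulli} 22 (2016), 2001--2028.

\bibitem{Borodin} A. Borodin. Loop-free Markov chains as determinantal point processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 44 (2008).

\bibitem{CMA} J.-F. Coeurjolly, A. Mazoyer and P.-O. Amblard. Monte Carlo integration of non-differentiable functions on $[0,1]^\iota$, $\iota=1,\dots,d$, using a single determinantal point pattern defined on $[0,1]^d$. arXiv:2003.10323.

\bibitem{Connes} A. Connes. Classification of injective factors. \emph{Ann. of Math.} 104 (1976).

\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas. Positive semidefinite rank. \emph{Math. Program.} 153 (2015).

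\bibitem{HN} H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.} 24 (2011).

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. Amer. Math. Soc., 2009.

\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{KPS} S.-J. Kim, V. Paulsen and C. Schafhauser. A synchronous game for binary constraint systems. \emph{J. Math. Phys.} 59 (2018).

\bibitem{KLS} T. Kuna, J. L. Lebowitz and E. R. Speer. Realizability of point processes. \emph{J. Stat. Phys.} 129 (2007).

\bibitem{LP} M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \emph{SIAM J. Optim.} 25 (2015).

\bibitem{LMR} F. Lavancier, J. M{\o}ller and E. Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. B} 77 (2015).

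\bibitem{MCA} A. Mazoyer, J.-F. Coeurjolly and P.-O. Amblard. Projections of determinantal point processes. arXiv:1901.02099.

\bibitem{McKay} M. D. McKay, R. J. Beckman and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21 (1979).

\bibitem{Owen} A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, Springer, 1995.

\bibitem{Poinas} A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv:2406.03360.

\bibitem{Santner} T. J. Santner, B. J. Williams and W. I. Notz. \emph{The Design and Analysis of Computer Experiments}. Springer, 2003.

\bibitem{SV} J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math. Program.} 162 (2017).

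\bibitem{Vidick} T. Vidick. Almost synchronous quantum correlations. \emph{J. Math. Phys.} 63 (2022).

\bibitem{WN} Z. Wang and M. Navascu\'es. Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. \emph{Proc. R. Soc. A} 474 (2018).

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

The operator of a trigonometric design commutes with translations of the first variable. Its range therefore has an orthonormal basis of the form
\begin{equation}\label{eq:basis}
\phi_a(x,u)=\e{2\ii\pi j_ax}\psi_a(u),\qquad a=1,\dots,N .
\end{equation}
Put $T_{ab}=\int_0^1\psi_a\overline{\psi_b}$. The matrix $T$ is positive semidefinite, and orthonormality means that $T_{ab}=\delta_{ab}$ when $j_a=j_b$. Moreover
\[
\iint\big|K\big((x,u),(y,v)\big)\big|^2\de u\,\de v=\sum_{a,b}|T_{ab}|^2\e{2\ii\pi(j_a-j_b)(x-y)} .
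\]
Since $\tr(K^2)=N$, this gives \eqref{eq:gram}.

Conversely, let $T=\sum_{l=1}^N\mu_l\xi_l\xi_l^*$ with $\mu_l\ge0$ and $(\xi_l)$ an orthonormal basis of $\CC^N$. Set $\psi_a(u)=\sum_l\sqrt{\mu_l}\,\xi_l(a)\e{2\ii\pi lu}$. Then $\int\psi_a\overline{\psi_b}=T_{ab}$, so the functions \eqref{eq:basis} are orthonormal. Also $\sum_a|\psi_a(u)|^2=\sum_l\mu_l=N$ for every $u$. The projection onto their span defines a trigonometric design. \qed

\section{A translation-invariant game}\label{app:game}

A \emph{game} consists of the following data. A finite set $V$ of answers is partitioned into non-empty sets $V_\alpha$, indexed by the questions $\alpha$. A symmetric set $\cL$ of ordered pairs of distinct answers is given, the losing pairs, and it contains all the pairs of distinct answers to the same question. A \emph{strategy} in a unital $C^*$-algebra is a family of orthogonal projections $(P_v)_{v\in V}$ with $\sum_{v\in V_\alpha}P_v=1$ for every $\alpha$. It is \emph{perfect} if $P_vP_{v'}=0$ for all $(v,v')\in\cL$.

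\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}]\label{thm:mip}
There is an algorithm that associates a game with every Turing machine, in such a way that:
\begin{enumerate}
\item[(a)] if the machine halts, the game has a perfect strategy in a matrix algebra;
\item[(b)] otherwise, every strategy in a matrix algebra satisfies $\sum_{(v,v')\in\cL}\tau(P_vP_{v'})\ge1/2$.
\end{enumerate}
\end{theorem}

This is the synchronous form of their main theorem; see \cite{KPS,Vidick} for synchronous strategies. The losing pairs are those that are asked with positive probability and rejected. An answer that loses against itself is deleted. If this leaves a question without answers, the machine does not halt, and one outputs any fixed game satisfying (b).

\begin{proposition}\label{prop:cyclic}
There is an algorithm that associates with every Turing machine two integers $q\mid R$ and a non-empty set $\cD=-\cD\subset\ZZ_R\setminus\{0\}$, containing all the non-zero multiples of $q$, with the following properties. Call \emph{normalized family} a family $(E_g)_{g\in\ZZ_R}$ of positive semidefinite matrices of the same size such that
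\begin{equation}\label{eq:norm}
\sum_{g\equiv x\ (\mathrm{mod}\ q)}E_g=1\qquad\text{for every }x\in\ZZ_q .
\end{equation}
\begin{enumerate}
\item[(a)] If the machine halts, there is a normalized family of projections with $E_gE_{g'}=0$ whenever $g-g'\in\cD$.
\item[(b)] Otherwise, there is $\eta>0$ such that $\sum_{g-g'\in\cD}\tau(E_gE_{g'})\ge\eta$ for every normalized family.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Start from the game of Theorem~\ref{thm:mip}. Add a question $0$ with a single answer $o$, which belongs to no losing pair. Properties (a) and (b) of that theorem are unchanged.

Choose an odd integer $q$ and a map $\chi$ from $\ZZ_q$ to the set of questions that takes every value at least three times. For $a\in\{0,\dots,q-1\}$ put $s_a=a+q\,10^{a+1}$, and let $m$ be a multiple of $q$ larger than $8\max_as_a$. Then $s_a\equiv a \pmod q$, and for integers $n_a$,
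\begin{equation}\label{eq:indep}
\sum_an_as_a\equiv0\ (\mathrm{mod}\ m)\quad\text{and}\quad\sum_a|n_a|\le8\quad\Longrightarrow\quad n_a=0\text{ for all }a .
\end{equation}
Indeed, the sum is smaller than $m$ in absolute value, $|\sum n_aa|<8q$, and $\sum n_a10^{a+1}$ is a non-zero multiple of $10$ unless all the $n_a$ vanish.

Put $r_o=0$ and let the $r_v$, $v\ne o$, be distinct powers of $3$. Let $p$ be a prime larger than $m$ and than $2\max_vr_v$. Then
\begin{equation}\label{eq:sidon}
\text{for $v\ne v'$, the residue of $r_{v'}-r_v$ modulo $p$ is non-zero and determines $(v,v')$.}
\end{equation}
For two questions $\alpha,\beta$, let
\[
\Delta_{\alpha\beta}=\{r_{v'}-r_v:\ v\in V_\alpha,\ v'\in V_\beta,\ (v,v')\notin\cL\}\subset\ZZ_p .
\]
Note that $\Delta_{\alpha\alpha}=\{0\}$ and $\Delta_{\beta\alpha}=-\Delta_{\alpha\beta}$. Put $R=mp$ and identify $\ZZ_R$ with $\ZZ_m\times\ZZ_p$. The class of $g=(y,u)$ modulo $q$ is that of $y$. Let $\cD$ be the complement of
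\[
\{(s_b-s_a,\delta):\ a,b\in\ZZ_q,\ \delta\in\Delta_{\chi(a)\chi(b)}\}.
\]
The set $\cD$ is symmetric, does not contain $0$, and contains the non-zero multiples of $q$.

\medskip
\emph{Proof of (a).} Let $(P_v)$ be a perfect strategy. Put $E_{(s_a,r_v)}=P_v$ for $a\in\ZZ_q$ and $v\in V_{\chi(a)}$, and let the other $E_g$ be zero. This family has the required properties.

\medskip
\emph{Proof of (b).} Suppose that the sum in (b) tends to $0$ along a sequence of normalized families. We shall contradict Theorem~\ref{thm:mip}(b).

Let $\cM$ be the tracial ultraproduct of the corresponding matrix algebras along a non-principal ultrafilter. This is the algebra of norm-bounded sequences $(A_n)$, modulo those for which $\tau(A_n^*A_n)$ tends to $0$ along the ultrafilter. It is a $C^*$-algebra with a faithful trace. The sequence of families defines positive elements $E_g\in\cM$ that satisfy \eqref{eq:norm}. By faithfulness, $E_gE_{g'}=0$ when $g-g'\in\cD$. In particular, distinct elements of a class are orthogonal, so \eqref{eq:norm} shows that all the $E_g$ are projections.

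For $y\in\ZZ_m$ put $Q_y=\sum_{u\in\ZZ_p}E_{(y,u)}$. The $Q_y$ in each class modulo $q$ are orthogonal projections that sum to $1$. Call $y$ and $y'$ \emph{adjacent} if $y'-y=s_b-s_a$ for some $a\neq b$. By \eqref{eq:indep}, the pair $(a,b)$ is then unique. If $y\ne y'$ are not adjacent, then $Q_yQ_{y'}=0$.

\smallskip
\emph{Step 1: the $Q_y$ commute.} Let $y\ne y''$ lie in one class, and fix another class. We claim that at most one $y'$ in that other class is adjacent to both $y$ and $y''$. For such a $y'$, write
\[
y'=y+s_b-s_a=y''+s_{b'}-s_{a'},\qquad b-a=b'-a'=\delta\ \text{ in }\ZZ_q ,
\]
where $\delta\ne0$ is the difference of the two classes. Since $y\ne y''$, we have $a\ne a'$ and $b\ne b'$. So there is no cancellation in
\[
y''-y=s_b+s_{a'}-s_a-s_{b'},
\]
and by \eqref{eq:indep} the multisets $\{b,a'\}$ and $\{a,b'\}$ are determined by $y''-y$. A second solution is therefore $y+s_{b_*}-s_{a_*}$, with $b_*\in\{b,a'\}$, $a_*\in\{a,b'\}$ and $b_*-a_*=\delta$. If $b_*=b$ or $a_*=a$, it equals $y'$. Otherwise $\delta=a'-b'=-\delta$, which is impossible because $q$ is odd. This proves the claim.

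Summing over $y'$ in the other class gives $\sum_{y'}Q_yQ_{y'}Q_{y''}=Q_yQ_{y''}=0$. At most one term is non-zero, so all the terms vanish. Hence $Q_{y'}$ is block diagonal with respect to the projections of the first class, and commutes with them.

\smallskip
\emph{Step 2: the minimal projections.} The $Q_y$ generate a finite-dimensional commutative algebra. Each of its minimal projections is a product $\prod_{x\in\ZZ_q}Q_{y_x}$, where $y_x\equiv x\pmod q$ and the $y_x$ are pairwise adjacent. For $x\ne0$ write $y_x-y_0=s_{b_x}-s_{a_x}$. By \eqref{eq:indep}, adjacency of $y_x$ and $y_{x'}$ forces $a_x=a_{x'}$ or $b_x=b_{x'}$. Distinct pairs that agree two by two in one coordinate all agree in the same coordinate. So, with $\Sigma=\{s_a:a\in\ZZ_q\}$, the set $\{y_x\}$ is $t+\Sigma$ or $t-\Sigma$ for some $t\in\ZZ_m$.

Fix a minimal projection $Z\ne0$. Replacing $E_g$ by $E_{-g}$ preserves all the relations, so we may assume that the set attached to $Z$ is $t+\Sigma$. Write $z_a=t+s_a$. For distinct $a,b,c$,
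\begin{equation}\label{eq:three}
Z=Q_{z_a}Q_{z_b}Q_{z_c}.
\end{equation}
To see this, consider a minimal projection below the right-hand side. Its set contains $z_a,z_b,z_c$. If this set is $t'+\Sigma$, then $t'=t$ by \eqref{eq:indep}, and the projection is $Z$. If it is $t'-\Sigma$, then $t'-t=s_a+s_{a'}=s_b+s_{b'}=s_c+s_{c'}$ for some $a',b',c'$. By \eqref{eq:indep}, a two-element multiset would then contain $a$, $b$ and $c$, which is impossible.

\smallskip
\emph{Step 3: restriction to $Z$.} Suppose that $a\ne b$ and $\chi(a)=\chi(b)$. Since $\Delta_{\alpha\alpha}=\{0\}$, we have $E_{(z_a,u)}E_{(z_b,u')}=0$ for $u\ne u'$. Therefore
\[
E_{(z_a,u)}Q_{z_b}=E_{(z_a,u)}E_{(z_b,u)}=Q_{z_a}E_{(z_b,u)} .
\]
By Step 1, the last expression is unchanged by left multiplication by $Q_{z_b}$. Thus $E_{(z_a,u)}Q_{z_b}=Q_{z_b}E_{(z_a,u)}Q_{z_b}$ is self-adjoint, and $E_{(z_a,u)}$ commutes with $Q_{z_b}$. It also commutes with $Q_{z_a}$. Every value of $\chi$ is taken three times, so \eqref{eq:three} shows that $E_{(z_a,u)}$ commutes with $Z$.

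For each question $\alpha$, choose $a$ with $\chi(a)=\alpha$ and put $G^\alpha_u=ZE_{(z_a,u)}$. These are projections, with $\sum_uG^\alpha_u=Z$, and
\begin{equation}\label{eq:diffgame}
G^\alpha_uG^\beta_{u'}=0\qquad\text{unless }u'-u\in\Delta_{\alpha\beta}.
\end{equation}

\smallskip
\emph{Step 4: recovering the answers.} Let $c\ne c'$ in $\ZZ_p$. If $G^0_cG^\alpha_uG^0_{c'}\ne0$, then \eqref{eq:diffgame} gives $u=c+r_v=c'+r_{v'}$ for some $v,v'\in V_\alpha$. By \eqref{eq:sidon}, this happens for at most one $u$. The sum of these products over $u$ is $G^0_cG^0_{c'}=0$, so they all vanish. Hence $G^\alpha_u$ commutes with every $G^0_c$.

Choose $c$ with $Z':=G^0_c\ne0$, and put $P_v=Z'G^\alpha_{c+r_v}$ for $v\in V_\alpha$. By \eqref{eq:diffgame}, the projections $P_v$, $v\in V_\alpha$, sum to $Z'$. If $v\ne v'$ and $P_vP_{v'}\ne0$, then \eqref{eq:diffgame} and \eqref{eq:sidon} show that $(v,v')\notin\cL$. So $(P_v)$ is a perfect strategy in $Z'\cM Z'$.

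\smallskip
\emph{Step 5: return to matrices.} We use the standard lifting of projections in an ultraproduct (see, e.g., \cite{KPS}). Represent $Z'$ by a sequence of projections $Z'_n$. Their normalized traces converge along the ultrafilter to $\tau(Z')>0$. For each $\alpha$, number the answers as $v_1,v_2,\dots$, and represent $\sum_iiP_{v_i}$ by Hermitian matrices acting on the range of $Z'_n$. Rounding their eigenvalues to the nearest of these indices gives projections that sum to $Z'_n$ and represent the $P_{v_i}$. We obtain strategies in matrix algebras for which $\sum_\cL\tau(P_vP_{v'})$ tends to $0$ along the ultrafilter. This contradicts Theorem~\ref{thm:mip}(b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:opt} and of Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $q,R,\cD$ be given by Proposition~\ref{prop:cyclic}. For $g\in\ZZ_R$ put
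\[
c(g)=q^2\mathbf 1\{g\equiv0\ (\mathrm{mod}\ q)\}-q+\mathbf 1\{g\in\cD\},
\]
and let $w$ be the piecewise linear function with nodes $g/R$ and values $w(g/R)=c(g)$. For positive Hilbert--Schmidt operators $(A_g)_{g\in\ZZ_R}$, put $\Lambda=\sum_gA_g$ and $S_x=q\sum_{g\equiv x}A_g$. Expanding the squares gives
\begin{equation}\label{eq:pen}
\Pi(A):=\sum_{g,g'}c(g-g')\tr(A_gA_{g'})=\sum_{x\in\ZZ_q}\|S_x-\Lambda\|_2^2+\sum_{g-g'\in\cD}\tr(A_gA_{g'}).
\end{equation}
Every term on the right is non-negative.

\smallskip
\emph{From a DPP to a family of operators.} Let $\XX$ be a Hermitian DPP. For $\theta\in\TT$, let $J^\theta_g$ be the set of $x\in B$ such that $x_1\in\theta+[g/R,(g+1)/R)$ modulo $1$. Put
\[
A^\theta_g=K^{1/2}\mathbf 1_{J^\theta_g}K^{1/2}/\|K\|_2 .
\]
Then $\|\sum_gA_g^\theta\|_2=1$, and $\tr(A^\theta_gA^\theta_{g'})$ is the integral of $|K|^2/\tr(K^2)$ over $J^\theta_g\times J^\theta_{g'}$. For fixed $x,y$ and uniform $\theta$, the difference of the indices of the sets containing $x$ and $y$ is one of the two integers nearest to $R(x_1-y_1)$, with the weights of linear interpolation. Hence
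\begin{equation}\label{eq:avg}
\int_\TT w\,h_\XX=\int_\TT\Pi(A^\theta)\,\de\theta .
\end{equation}
In particular, $e_\cW(w)\ge0$.

\smallskip
\emph{The machine halts.} Let $(E_g)$ be as in Proposition~\ref{prop:cyclic}(a), and define the even probability measure
\[
H=q^{-2}\sum_{g,g'}\tau(E_gE_{g'})\,\delta_{(g-g')/R}.
\]
By \eqref{eq:pen}, $\int w\,\de H=0$. Put $\hat E_k=q^{-1}\sum_g\e{-2\ii\pi kg/R}E_g$. Then $\hat E_0=1$ and $\tau(\hat E_k\hat E_k^*)=\hat H(k)$. The block matrix $T=[\hat E_{j-j'}]_{j,j'=1}^L$ is positive semidefinite and has identity diagonal blocks. Give the label $j$ to all the indices of the $j$th block. Lemma~\ref{lem:gram} provides a trigonometric design whose profile has Fourier coefficients $(1-|k|/L)_+\hat H(k)$. Thus
\begin{equation}\label{eq:fejer}
h_L:=F_L*H\in\cT,\qquad\int w\,h_L=\int(F_L*w-w)\,\de H\le\|F_L*w-w\|_\infty .
\end{equation}
The right-hand side tends to $0$, which proves (i).

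\smallskip
\emph{The machine does not halt.} Suppose that $e_\cW(w)=0$. By \eqref{eq:avg}, there is a sequence of families $(A_g)$ with $\|\Lambda\|_2=1$ and $\Pi(A)\to0$. After compressing to finite-dimensional subspaces and rescaling, we may assume that the $A_g$ are matrices.

For $g\equiv x$, write $qA_g=S_x^{1/2}E_gS_x^{1/2}$, where $(E_g)$ is a normalized family. This defines $E_g$ on the range of $S_x$, and we add the projection onto the kernel of $S_x$ to one member of the class. By \eqref{eq:pen}, $\|S_x-\Lambda\|_2\to0$. The inequality
\[
\|S^{1/2}-\Lambda^{1/2}\|_4\le\|S-\Lambda\|_2^{1/2}
\]
holds for all positive semidefinite matrices \cite[Theorem X.1.3]{Bhatia}. With H\"older's inequality, it gives $\|qA_g-\Lambda^{1/2}E_g\Lambda^{1/2}\|_2\to0$. Using \eqref{eq:pen} again,
\begin{equation}\label{eq:small}
\tr(\Lambda E_g\Lambda E_{g'})\to0\qquad\text{whenever }g-g'\in\cD .
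\end{equation}
Since $E_g^2\le E_g$ and $\cD$ contains the non-zero multiples of $q$, we have for each class $x$
\[
\sum_{g\equiv x}\|[\Lambda,E_g]\|_2^2\le2-2\sum_{g\equiv x}\tr(\Lambda E_g\Lambda E_g)=2\sum_{\substack{g,g'\equiv x\\ g\ne g'}}\tr(\Lambda E_g\Lambda E_{g'})\to0 .
\]

We now replace $\Lambda$ by its spectral projections, a device due to Connes \cite{Connes} and used for games in \cite{Vidick}. Let $\lambda_i$ be the eigenvalues of $\Lambda$, and let $P_s$ be the spectral projection of $\Lambda^2$ on $(s,\infty)$. Then $\int_0^\infty\tr(P_s)\,\de s=1$ and, in an eigenbasis of $\Lambda$,
\[
\int_0^\infty\tr(P_sE_gP_sE_{g'})\,\de s=\sum_{i,j}\min(\lambda_i,\lambda_j)^2(E_g)_{ij}(E_{g'})_{ji}.
\]
We have $|\lambda_i\lambda_j-\min(\lambda_i,\lambda_j)^2|\le\lambda_j|\lambda_i-\lambda_j|$. By the Cauchy--Schwarz inequality, the last sum differs from $\tr(\Lambda E_g\Lambda E_{g'})$ by at most $\|[\Lambda,E_g]\|_2\|\Lambda E_{g'}\|_2$, which tends to $0$. When $P_s\neq0$, the matrices $P_sE_gP_s$ form a normalized family on the range of $P_s$. Proposition~\ref{prop:cyclic}(b) and \eqref{eq:small} therefore give
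\[
\eta=\eta\int_0^\infty\tr(P_s)\,\de s\le\sum_{g-g'\in\cD}\int_0^\infty\tr(P_sE_gP_sE_{g'})\,\de s\to0 .
\]
This contradiction proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two consequences of Lemma~\ref{lem:gram}. First, $\cT$ is stable under convex combinations with rational weights: take direct sums of copies of the matrices $T$ and keep their labels. Second, $\cT$ contains every function
\[
b(t)=1+2\sum_{k=1}^nb_k\cos(2\pi kt),\qquad 0\le b_k\le\frac1{2n}.
\]
For this, take the direct sum over $k$ of the $2\times2$ matrices with unit diagonal, off-diagonal entries $\sqrt{2nb_k}$ and labels $0$ and $k$.

Fix a Turing machine, let $w$ be as in Theorem~\ref{thm:opt}, and let $\varepsilon>0$ be rational. The function $w$ has a known Lipschitz constant, so we can compute $L\ge2$ with $\|F_L*w-w\|_\infty\le\varepsilon/2$. Put $n=L-1$ and choose a rational $\theta\in(0,1)$ with $\theta\|w\|_\infty\le\varepsilon/2$. There are finitely many admissible polynomials of degree at most $n$ whose coefficients $a_k$ are multiples of $\theta/(2n)$. By evaluating $\int wh$ to accuracy $\varepsilon/4$, we compute a sublist $\mathcal P_\varepsilon$ that contains all those with $\int wh\le\varepsilon$ and none with $\int wh\ge2\varepsilon$.

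If the machine halts, then $\mathcal P_\varepsilon$ meets $\cT$ for every $\varepsilon$. Indeed, with $h_L$ as in \eqref{eq:fejer}, we can choose $b_k\in[0,1/(2n)]$ so that the coefficients of $h=(1-\theta)h_L+\theta b$ are multiples of $\theta/(2n)$. This $h$ is admissible, belongs to $\cT$ and satisfies $\int wh\le\varepsilon$. If the machine does not halt, then $\mathcal P_\varepsilon$ is disjoint from $\cW$ as soon as $2\varepsilon\le e_\cW(w)$.

Suppose that the algorithm of the statement exists. The machine then fails to halt if and only if, for some integer $r$, the algorithm stops on every element of the finite list $\mathcal P_{2^{-r}}$. This would make the set of non-halting machines recursively enumerable, which it is not.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Given $N$ and an admissible $h$ of degree $n$, one can decide whether $h$ has the form \eqref{eq:gram}. Indeed, $T_{ab}$ must vanish when $|j_a-j_b|>n$. So any larger gap between consecutive labels can be reduced to $n+1$, and we may take all the labels in $\{0,\dots,N(n+1)\}$. For each choice of labels, the existence of $T$ is a first-order statement over the reals, which is decidable by Tarski's theorem. A computable bound on $N(h)$ would thus make membership in $\cT$ decidable, contrary to Theorem~\ref{thm:main}.

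(ii) Let $\mathcal C$ be the set of profiles of the $N$-point DPPs on $[0,1]$ with constant intensity, $N\ge1$. Then $\mathcal C\subset\cW$. Take a trigonometric design with basis \eqref{eq:basis}, and put $\phi^\nu_a(x)=\e{2\ii\pi j_ax}\psi_a(\nu x)$ for an integer $\nu$. If $|k|+\max_{a,b}|j_a-j_b|<\nu$, then
\[
\int_0^1\phi^\nu_a\overline{\phi^\nu_b}\,\e{-2\ii\pi kx}\de x=T_{ab}\,\mathbf 1\{j_a-j_b=k\}.
\]
For large $\nu$, the $\phi_a^\nu$ are therefore orthonormal, and $\sum_a|\phi^\nu_a|^2=N$. The profile of the corresponding DPP has the same $k$th Fourier coefficient as the profile of the design, for all these $k$. Hence $\cT$ lies in the weak closure of $\mathcal C$, and $e_\cW(w)\le e_{\mathcal C}(w)\le e_\cT(w)$.

By Theorem~\ref{thm:opt}, a machine fails to halt if and only if $e_{\mathcal C}(w)>0$. This holds if and only if there are an even rational trigonometric polynomial $w'$ and a rational $c>\|w-w'\|_\infty$ such that $\int w'h\ge c$ for all $h\in\mathcal C$. By \eqref{eq:S}, the last condition is an inequality of the stated form. The pairs $(w',c)$ with $c>\|w-w'\|_\infty$ can be enumerated. An enumeration of the valid inequalities would thus give an enumeration of the non-halting machines.
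\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\emph{Decomposition of $\YY$.} A non-negative function on $B^n$ that is continuous almost everywhere is, almost everywhere, the increasing limit of its infima over dyadic cubes. It is therefore a countable sum of non-negative multiples of indicators of sets $C_1\times\dots\times C_n$, where the $C_i$ are dyadic cubes of $B$ with side at most $\varepsilon$. Applying this to the Janossy densities, we can generate $\YY$ as follows. Draw a label $\omega$ from a countable set, with probability $p_\omega>0$. Then draw one uniform point in each of the cubes $C_{(\omega,1)},\dots,C_{(\omega,n_\omega)}$, independently. The case $n_\omega=0$ is allowed. Enumerate the pairs $(\omega,i)$ as $s=1,2,\dots$, and let $2^{-\ell_s}$ be the side of $C_s$.

\smallskip
\emph{Hiding the label.} Choose sets $D_s$ of positive integers with $|D_s|=s$, $\min D_s>\ell_s$ and $\min D_{s+1}>\max D_s$. Let $G_s\subset\TT$ be the set of numbers whose binary digits in the positions $D_s$ are all zero, and put $U_s=G_s\setminus\bigcup_{s'>s}G_{s'}$. The $U_s$ are disjoint. By independence of the digits,
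\[
|U_s|=2^{-s}\prod_{s'>s}(1-2^{-s'})>0 .
\]
The set $U_s$ depends only on digits in positions larger than $\ell_s$, so it is invariant under translation by $2^{-\ell_s}$. Let
\[
W_s=\{x\in C_s:\ x_1+\dots+x_d\in U_s\ (\mathrm{mod}\ 1)\}.
\]
The $W_s$ are disjoint. Every segment that crosses $C_s$ parallel to an axis meets $W_s$ in the proportion $|U_s|$. Hence the uniform distributions on $W_s$ and on $C_s$ have the same projection onto every proper subset of coordinates.

Define $\XX$ like $\YY$, with $W_s$ in place of $C_s$. Then (i) holds, and (ii) follows by using the same label for both processes.

\smallskip
\emph{The kernel.} The intensity function $\rho^{(k)}_\XX$ vanishes unless the $k$ points lie in distinct sets $W_{s_1},\dots,W_{s_k}$ with a common label $\omega$. In that case it equals $p_\omega/\prod_a|W_{s_a}|$. For $s=(\omega,i)$ and $s'=(\omega',i')$, put
\[
\kappa(s,s')=p_\omega-\mathbf 1\{\omega=\omega',\ i>i'\}.
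\]
Let $K(x,y)=\kappa(s,s')/|W_s|$ for $x\in W_s$ and $y\in W_{s'}$, and let $K=0$ elsewhere. The matrix $\kappa$ is a special case of Borodin's kernel for loop-free Markov chains \cite{Borodin}, and its principal minors can be computed directly.

Consider $\det[\kappa(s_a,s_b)]_{a,b=1}^k$. It vanishes if two of the $s_a$ coincide. Otherwise, for each label $\omega$ that occurs, the row with the least index $i$ is constant, equal to $p_\omega$. If two labels occur, two rows are proportional and the determinant vanishes. If a single label occurs, order the rows and columns by increasing $i$ and subtract the first row from the others. Row $a\ge2$ then consists of $a-1$ entries $-1$ followed by zeros. Expanding along the last column gives the value $p_\omega$. Thus $\det[K(x^{(a)},x^{(b)})]=\rho^{(k)}_\XX(x^{(1)},\dots,x^{(k)})$ in all cases.

\smallskip
\emph{The case of a grid.} Refine the grid so that its mesh $1/n$ is at most $\varepsilon$. There are finitely many pairs $s$, and the $C_s$ can be taken to be cells. For each cell $C$, partition $\RR/n^{-1}\ZZ$ into intervals $U_s$, indexed by the $s=(\omega,i)$ with $C_s=C$, with lengths proportional to $p_\omega$. Define $W_s$ as before, with the sum of the coordinates taken modulo $1/n$. The rest of the proof is unchanged. The kernel is now bounded and of finite rank. On $C$, the intensity of $\XX$ is $\sum_{s:C_s=C}p_\omega/|C|$, which is the intensity of $\YY$. \qed

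\section{Proof of Theorem~\ref{thm:mc}}\label{app:mc}

Let $q,R,\cD$ be given by Proposition~\ref{prop:cyclic}. Write $g\in\ZZ_R$ as $x+qa$, with $0\le x<q$ and $0\le a<R/q$, and define the cell
\[
C_g=\Big[\frac xq,\frac{x+1}q\Big)\times\Big[\frac{aq}R,\frac{(a+1)q}R\Big).
\]
The integrands are the functions $f_{g,g'}=\mathbf 1_{C_g}-\mathbf 1_{C_{g'}}$ with $g-g'\in\cD$. Each satisfies $\Var f_{g,g'}(U)=2/R$.

Let $\XX$ be an $N$-point DPP with constant intensity such that $\XX_1$ consists of independent uniform points. Put $E_g=qK\mathbf 1_{C_g}K$, viewed as a matrix acting on the range of $K$. Then $\tau(E_g)=q/R$. Let $S_x=\sum_{g\equiv x}E_g$, so that $\tau(S_x)=1$. The number of points in the $x$th vertical strip is binomial, with variance $N(q-1)/q^2$. By \eqref{eq:var}, this means that $\tau(S_x^2)=1$. Hence $S_x=1$, and $(E_g)$ is a normalized family. Using \eqref{eq:var} again, and $E_g^2\le E_g$,
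\begin{equation}\label{eq:mc}
N\Var\hat\mu_\XX(f_{g,g'})=\frac2R-\frac{\tau\big((E_g-E_{g'})^2\big)}{q^2}\ \ge\ \frac2R\Big(1-\frac1q\Big)+\frac2{q^2}\,\tau(E_gE_{g'}),
\end{equation}
with equality if the $E_g$ are projections. Therefore $v\ge1-1/q$. If the machine does not halt, Proposition~\ref{prop:cyclic}(b) shows that $v>1-1/q$.

Suppose that the machine halts, and take the family of Proposition~\ref{prop:cyclic}(a). Replace $E_g$ by $\bigoplus_{t\in\ZZ_R}E_{g+t}$. The relations are preserved. If $N$ is the size of the new matrices, each $E_g$ is now a projection of rank $Nq/R$. Cut $C_g$ into $Nq/R$ horizontal slices of height $1/N$. On these slices, let $\Phi(x,u)\in\CC^N$ be $\sqrt N$ times the successive vectors of an orthonormal basis of the range of $E_g$. Then $|\Phi|^2=N$, and \eqref{eq:norm} gives
\begin{equation}\label{eq:iid}
\int_0^1\Phi(x,u)\Phi(x,u)^*\,\de u=1\qquad\text{for every }x\in[0,1).
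\end{equation}
So the $N$ components of $\Phi$ are orthonormal in $L^2([0,1]^2)$, and they define an $N$-point DPP $\XX$ with constant intensity. The joint density of its points is $|\det[\Phi_a(x_b,u_b)]|^2/N!$. By \eqref{eq:iid}, the integral of this density over $u_1,\dots,u_N$ equals $1$, so $\XX_1$ consists of independent uniform points. Finally $q\int_{C_g}\Phi\Phi^*=E_g$. Hence \eqref{eq:mc} holds with equality and with $\tau(E_gE_{g'})=0$, and $v=1-1/q$.

If $v$ could be computed to any accuracy, the machines with $v>1-1/q$, which are those that do not halt, could be enumerated. \qed

\end{document}
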